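# Newton-Based Smoothed Functional Algorithms: Two Counterexamples and a Short Proof of a Corrected Convergence Theorem

Claude

*Autonomous unpublished manuscript*

Bhatnagar [2007] states that the Newton-based smoothed functional algorithm N-SF1 converges almost surely to a point near a set $K$ of stationary points of the average cost, once its spread parameter is small. We show that this statement fails for two independent reasons. For each fixed number $L$ of simulation steps per update, there is a four-state chain on which the algorithm converges to the maximizer. Even with independent samples, the projected Newton step can fail to settle near $K$ because of the boundary.

We then give a short proof of a corrected theorem, without differential equations. We keep the original smoothness, matrix and step-size assumptions, take the constraint set to be a box, and assume geometric drift and locally uniform ergodicity of the chain. For a small spread parameter and then a large $L$, the iterates almost surely enter and remain in a prescribed neighborhood of the stationary set. For the Jacobi and gradient variants this needs no further condition. For full Hessian estimates it holds on the event that the projection is eventually inactive, and this event has probability one if the Newton field points strictly inward on the boundary.

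Categories and Subject Descriptors: I.6.1 [**Simulation and Modeling**]: Simulation Theory; G.3 [**Probability and Statistics**]: Probabilistic Algorithms

Additional Key Words and Phrases: Smoothed functional algorithms, stochastic approximation, Markov noise, projected Newton methods

## 1. INTRODUCTION

Smoothed functional (SF) methods estimate derivatives of a cost by correlating observed costs with a Gaussian perturbation of the parameter (Katkovnik and Kulchitsky [1972]). Bhatnagar [2007], cited below as [B], estimates both the gradient and the Hessian of a long-run average cost in this way. The main result of [B], its Theorem A.16, concerns the one-simulation algorithm N-SF1. Its proof passes through fifteen preliminary results, ordinary differential equations (ODEs) on three timescales, Hirsch's lemma, the Kushner–Clark approximation and LaSalle's principle.

The algorithms reappear in Bhatnagar et al. [2013]. Ghoshdastidar et al. [2014] study a $q$-Gaussian version by the ODE method. Kartikey and Bhatnagar [2026] state finite-time mean-square bounds for finite chains whose single-stage cost depends explicitly on the parameter.

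Two difficulties known from other settings are relevant here. First, a Markov chain responds to a perturbation with a delay, which biases derivative-free gradient estimates (Liu et al. [2023]). Tadić and Doucet [2017] analyze gradient search with persistent bias, using chain recurrence and a quantitative Sard theorem; theirs is the closest earlier work to our positive results. Second, a Newton step followed by a Euclidean projection need not decrease the cost (Bertsekas [1982]; Gafni and Bertsekas [1984]).

We show that each difficulty yields a counterexample to the theorem of [B]. (We first remove an inconsistency in its hypotheses; see Section 2.) **The theorem therefore cannot be proved at its printed strength.** Our replacement, Theorem A.6, departs from it in four ways.

1. The number $L$ of simulation steps per update must be large, depending on the spread parameter $\beta$. Proposition 4.1 shows that $L$ cannot be arbitrary. With independent samples, every $L$ is allowed.
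2. With full Hessian estimates, we need the projection to be eventually inactive, and we give a sufficient condition for this. Proposition 4.2 shows that some restriction at the boundary is needed. The Jacobi variants, which are the ones implemented in [B], need none.
3. We assume geometric drift in place of the weaker drift condition of [B], and ergodicity that is locally uniform in the initial state. Both are imposed at every parameter that the perturbations can reach.
4. We prove that the iterates eventually remain in the prescribed neighborhood. We prove convergence to a single point only in a special case.

We do not show that the last two departures are necessary.

The proof has two steps. One scalar averaging inequality shows that the gradient estimate follows the gradient of the smoothed cost $f$, and that the Hessian estimate stays bounded. The iterates then cannot cross a regular level of $f$ upward, whereas each visit to a point far from stationarity forces a downward crossing. Accuracy of the Hessian estimate plays no part in this descent argument, and the Hessian and gradient timescales need not be separated. The substantial outside results used are $L^2$ martingale convergence and Sard's theorem.

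The level-crossing idea is classical; see Nurminskii [1972] and Benaïm [1999], and Bolte et al. [2024] for persistent errors. The telescoping in Lemma A.2 is a form of the Poisson-equation device (Benveniste et al. [1990]).

Sections 2 and 3 give the assumptions and algorithms. Section 4 describes the counterexamples, and Section 5 concludes. The Appendix contains the convergence theorems and the proofs.

## 2. FRAMEWORK

Let $C\subset\mathbb R^N$ be a product of compact intervals of positive length, and let $\Gamma$ be the Euclidean projection onto $C$. This is the case in which $\Gamma$ acts coordinatewise, as it does in [B].

The simulated chain lives on a closed set $\mathcal X\subset\mathbb R^d$ and has a Borel transition kernel $p(u,x,dy)$. Gaussian perturbations leave $C$, so the kernel must be given for all $u\in\mathbb R^N$. Write $p_u\phi(x)=\int\phi(y)\,p(u,x,dy)$, and let $h\ge0$ be a Borel cost. We assume ergodicity in the following form: for each $u$,

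$$J_L(u,x):=\frac1L\sum_{m=1}^{L}p_u^mh(x)\longrightarrow J(u)\quad(L\to\infty),\ \text{ uniformly for bounded }x. \tag{1}$$

*Assumption (A1).* The average cost $J$ is $C^2$ on a neighborhood of $C$.

*Assumption (A2′).* There are a continuous $V:\mathcal X\to[1,\infty)$ with compact sublevel sets, and constants $0\le\rho<1$ and $B>0$, such that $h^2\le V$ and $p_uV^2\le\rho^2V^2+B^2$ for all $u$.

This holds whenever $\mathcal X$ is compact and $h$ is bounded. It is stronger than Assumption (A2) of [B], which asks for $\sup_nE[V(X_n)^2]<\infty$ and a fixed negative drift of $V$ outside a compact set. That assumption does not relate $V$ to $h$, although the proof in [B] uses fourth moments of the cost.

Put $\bar V=B/(1-\rho)$. Jensen's inequality gives $p_uV-\bar V\le\rho(V-\bar V)$. Hence there is a constant $\kappa$ such that, for all $u$ and $m$,

$$p_u^mV-\bar V\le\rho^m(V-\bar V),\qquad p_u^mh\le\kappa V^{1/2},\qquad 0\le J\le\kappa. \tag{2}$$

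Also $\sup_tE[V(X_t)^2]<\infty$ from a fixed initial state, however the parameters are adapted to the past.

Under (A2′), condition (1) is automatic if $h$ is continuous and each $p_u$ is weakly continuous in $x$ with a unique invariant law. Indeed, along bounded initial states, the averaged laws are tight and make $h$ uniformly integrable, and their weak limits are invariant.

Let $P$ map $N\times N$ matrices to symmetric positive definite matrices. The next assumption is a restatement of (A3) of [B].

*Assumption (A3).* The map $P$ is uniformly continuous, and $P(A)$ and $P(A)^{-1}$ are bounded on bounded sets of matrices.

In [B] it is also stipulated that $P(A)=A$ for every symmetric positive definite $A$. This contradicts (A3), as $A=I/n$ shows, so we drop it. In our counterexamples $P$ can be taken to fix every symmetric $A\succeq0.1\,I$, which is the floor used in the experiments of [B].

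## 3. THE ALGORITHMS

*Assumption (A4).* The positive step sizes $a(n),b(n),c(n)$ each have an infinite sum and a finite sum of squares. Moreover, $a(n)=o(c(n))$ and $c(n)=o(b(n))$.

**The N-SF1 Algorithm**

*Step 0.* Fix $\beta>0$, $L\ge1$, $\theta(0)\in C$ and $X_{-1}\in\mathcal X$. Set $Z=0$, $Y=0$ and $n=0$.

*Step 1.* Draw $\eta(n)\sim N(0,I)$ independently of the past. For $m=0,\dots,L-1$, draw $X_{nL+m}$ from $p(\theta(n)+\beta\eta(n),X_{nL+m-1},\cdot)$ and update

$$Z\leftarrow Z+c(n)\Big(\frac{\eta(n)}{\beta}h(X_{nL+m})-Z\Big),$$

$$Y\leftarrow Y+b(n)\Big(\frac{\eta(n)\eta(n)^T-I}{\beta^2}h(X_{nL+m})-Y\Big).$$

Call the resulting values $Z_{n+1}$ and $Y_{n+1}$.

*Step 2.* Put $H_n=P(Y_{n+1})$ and $d_n=-H_n^{-1}Z_{n+1}$. Set $\theta(n+1)=\Gamma(\theta(n)+a(n)d_n)$, increase $n$ by one, and return to Step 1.

Algorithm N-SF2 runs two simulations $X^1,X^2$ at the parameters $\theta(n)\pm\beta\eta(n)$. It replaces $h(X)$ by $(h(X^1)-h(X^2))/2$ in the update of $Z$, and by $(h(X^1)+h(X^2))/2$ in that of $Y$. The gradient algorithms G-SF1 and G-SF2 take $H_n=I$ and update $Z$ with step size $b(n)$.

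Let $\tilde\Gamma_\theta(w)$ be $w$ with the components that point out of $C$ at $\theta$ set to zero. Define

$$v(\theta)=-P(\nabla^2J(\theta))^{-1}\nabla J(\theta),\qquad K=\{\theta\in C:\langle\nabla J(\theta),\tilde\Gamma_\theta(v(\theta))\rangle=0\}.$$

A superscript $\epsilon$ on a set denotes its closed $\epsilon$-neighborhood in $C$. Theorem A.16 of [B] asserts that, for any given $L$ and $\epsilon>0$ and all sufficiently small $\beta$, the N-SF1 iterates converge almost surely to a point of $K^\epsilon$.

### 3.1 The Jacobi and Scaled Variants

The Jacobi variants update only the diagonal of $Y$ and use a diagonal $H_n$. Because $C$ is a box, Step 2 is then the same as

$$\theta(n+1)=\arg\min_{y\in C}\Big\{\langle Z_{n+1},y-\theta(n)\rangle+\frac{\langle H_n(y-\theta(n)),\,y-\theta(n)\rangle}{2a(n)}\Big\}. \tag{3}$$

With a full matrix $H_n$, rule (3) is the standard projection in the metric $H_n$. We call the resulting algorithm the *scaled variant*. For these variants the target is the Kuhn–Tucker set

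$$K_*=\{\theta\in C:\langle\nabla J(\theta),y-\theta\rangle\ge0\text{ for all }y\in C\}.$$

When the scaling matrix is diagonal, the inner product defining $K$ is a sum of nonpositive terms, and they all vanish exactly on $K_*$. Thus $K_*$ is also the target set of [B] for the Jacobi and gradient algorithms.

## 4. COUNTEREXAMPLES

Both examples have finitely many states, so they satisfy (1), (A2′) and the drift assumption of [B]. Both have a smooth $J$.

### 4.1 A Delayed Cost

Fix $L$. Let $C=[0,1]$, $\mathcal X=\{0,1\}^2$ and $q(u)=1/(1+e^{-u})$. At each step, $x_1$ is redrawn as a Bernoulli$(q(u))$ variable. Independently, $x_2$ is redrawn in the same way with probability $1/(4L)$, and is otherwise kept. Let

$$h(x)=1-x_1+2x_2 .$$

All transition probabilities are positive, and $J=1+q$ is strictly increasing. Hence $K=K_*=\{0\}$.

**PROPOSITION 4.1.** *For this chain, every $\beta>0$, every $P$ satisfying (A3) and all step sizes satisfying (A4), almost surely $\theta(n)=1$ for all large $n$. This holds for N-SF1, N-SF2, G-SF1 and G-SF2.*

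Raising the parameter lowers the cost at once and raises it later, and a block of $L$ steps sees mainly the first effect. Since $N=1$, the Jacobi variants coincide with the original algorithms. The example thus contradicts Theorems A.16, A.19, A.20 and A.22 of [B], as well as the gradient-tracking claim in its Corollary A.13.

### 4.2 Rotation Along the Boundary

Let $C=[-1,1]^2$. Let $J:\mathbb R^2\to[1/2,2]$ be smooth and equal to $2-\|\theta\|^4/4$ near $C$. Take $\mathcal X=\{0,3\}$ and $h(x)=x$, and let the next state be $3$ with probability $J(u)/3$, whatever the current state.

Let $O\theta=(-\theta_2,\theta_1)$ and $W(A)=I+O\big(\tfrac14(\operatorname{tr}A)I-A\big)$. On $C$ we have $\nabla^2J(\theta)=-\|\theta\|^2I-2\theta\theta^T$. Hence $W(\nabla^2J(\theta))=I+2O\theta\theta^T$, which has determinant one.

Let $P_0$ be the Frobenius projection onto the symmetric matrices $A\succeq0.1\,I$. Choose a continuous function $\chi$ with values in $[0,1]$ that equals one on $\nabla^2J(C)$. Take its support to be compact and contained in the open set where $W(A)$ is invertible and $P_0(A)\ne A$. Then

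$$P=\chi\,(WW^T)^{-1}+(1-\chi)P_0$$

satisfies (A3). At $A=\nabla^2J(\theta)$ we have $W^T\theta=\theta$, so

$$v(\theta)=\|\theta\|^2\big(\theta+2\|\theta\|^2O\theta\big). \tag{4}$$

The only interior point of $K$ is $0$. At $\theta=(1,y)$ with $|y|<1$, we have $v_2>0$. The inner product defining $K$ equals $-\|\theta\|^6$ if $v_1\le0$, and $-\|\theta\|^2yv_2$ if $v_1>0$. It therefore vanishes only at $y=0$. At the corner $(1,1)$ it equals $12$. By rotational symmetry,

$$K=\{0,\pm e_1,\pm e_2\}.$$

The inner product is positive for $y<0$, contrary to the Liapunov inequality used in [B].

**PROPOSITION 4.2.** *In this example, let $\theta(0)=(1,1)$ and let the step sizes lie in $(0,1]$ and satisfy (A4). For every $L$ and all sufficiently small $\beta$, with positive probability the N-SF1 iterates have a limit point outside $K^{1/4}$.*

## 5. CONCLUSIONS

The convergence theorem of [B] needs a restriction on $L$ and, for full Hessian estimates, a restriction at the boundary. With these restrictions, (1) and (A2′), eventual confinement near the stationary set follows from scalar averaging and a descent argument. Using the projection (3) removes the boundary restriction. We leave open whether (A2′) can be weakened to the original drift condition together with a moment bound.

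## APPENDIX: CONVERGENCE ANALYSIS

Throughout, we assume (1), (A1), (A2′), (A3) and (A4). Sections A.1–A.3 use the ordering of the step sizes only through $a(n)=o(b(n))$ and $a(n)=o(c(n))$. Sard's theorem is used in this form: the critical values of a real $C^\infty$ function on an open subset of $\mathbb R^k$ form a Lebesgue null set (Sard [1942]).

### A.1 Convergence Analysis of N-SF1

Let $\mathcal F_n$ be the history just before $\eta(n)$ is drawn, and let $V_n=V(X_{nL-1})$. Define the smoothed cost

$$f(\theta)=E[J(\theta+\beta\eta)],\qquad\eta\sim N(0,I).$$

Since $J$ is bounded, $f$ is $C^\infty$.

We treat all entries of $Z_n$ and $Y_n$ together. Let $S_n$ be one such entry, and let $\alpha_n$ be its step size, $c(n)$ or $b(n)$. Let $\psi(\eta)$ be the matching entry of $\eta/\beta$ or $(\eta\eta^T-I)/\beta^2$. Let $g$ be the matching entry of $\nabla f$ or $\nabla^2f$. Differentiating the Gaussian density gives

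$$g(\theta)=E[\psi(\eta)J(\theta+\beta\eta)].$$

Ignore the finitely many $n$ with $\alpha_n>1$. One block of updates reads

$$S_{n+1}=(1-\gamma_n)S_n+\gamma_nU_n,\qquad U_n=\psi(\eta(n))\sum_{m=0}^{L-1}w_{n,m}h(X_{nL+m}). \tag{5}$$

Here $\gamma_n=1-(1-\alpha_n)^L\in[\alpha_n,L\alpha_n]$. The weights $w_{n,m}=\alpha_n(1-\alpha_n)^{L-1-m}/\gamma_n$ sum to one and tend to $1/L$. Since $h^4\le V^2$, the Cauchy–Schwarz inequality gives $\sup_nE[U_n^2]<\infty$.

**LEMMA A.1.** *Let $\gamma_n\in[0,1]$, and suppose that $s_{n+1}\le(1-\gamma_n)s_n+\gamma_nu_n+t_n$ for $n\ge k$. With $\pi_{k,n}=\prod_{j=k}^{n-1}(1-\gamma_j)$,*

$$s_n\le\pi_{k,n}s_k+(1-\pi_{k,n})\sup_{j\ge k}u_j+2\sup_{l\ge k}\Big|\sum_{j=k}^lt_j\Big|.$$

*In particular, if $\sum\gamma_n=\infty$ and $\sum t_n$ converges, then $\limsup s_n\le\limsup u_n$.*

PROOF. With $r_n=\sum_{j=k}^{n-1}t_j$, we have

$$s_{n+1}-r_{n+1}\le(1-\gamma_n)(s_n-r_n)+\gamma_n(u_n-r_n).$$

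Iterating gives the bound. For the last claim, let $n\to\infty$ and then $k\to\infty$. □

**LEMMA A.2.** *Let $\delta\ge0$. Suppose that almost surely $g_{n+1}-g_n=o(\gamma_n)$ and $E[U_n\mid\mathcal F_n]\le g_n+\delta V_n$ for large $n$. Then $\limsup(S_n-g_n)\le\delta\bar V$ almost surely. The same holds with $(-S_n,-U_n)$ in place of $(S_n,U_n)$.*

PROOF. Put $\xi_n=V_n-\bar V$ and $\sigma=\rho^L$. By (2), $E[\xi_{n+1}\mid\mathcal F_n]\le\sigma\xi_n$. The sequence $\tilde\gamma_n=\sum_{j\ge0}\sigma^j\gamma_{n+j}$ is square summable, by the triangle inequality in $\ell^2$. It satisfies $\gamma_n=\tilde\gamma_n-\sigma\tilde\gamma_{n+1}$. Therefore

$$\gamma_n\xi_n\le t_n':=(\tilde\gamma_n\xi_n-\tilde\gamma_{n+1}\xi_{n+1})+\tilde\gamma_{n+1}\big(\xi_{n+1}-E[\xi_{n+1}\mid\mathcal F_n]\big).$$

Since $\sum\tilde\gamma_n^2E[\xi_n^2]<\infty$, we have $\tilde\gamma_n\xi_n\to0$ almost surely, and the last terms sum to an $L^2$-bounded martingale. So $\sum t_n'$ converges almost surely. The series with terms $t_n''=\gamma_n(U_n-E[U_n\mid\mathcal F_n])$ is also an $L^2$-bounded martingale.

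By (5), $s_n=S_n-g_n$ satisfies, for large $n$,

$$s_{n+1}\le(1-\gamma_n)s_n+\gamma_n(\delta\bar V+o(1))+\delta t_n'+t_n''.$$

Apply Lemma A.1. □

The bias caused by a finite block is measured by

$$\delta_L=\max_\psi\ \sup_{\theta\in C,\,x\in\mathcal X}\frac{E\big[|\psi(\eta)|\,|J_L(\theta+\beta\eta,x)-J(\theta+\beta\eta)|\big]}{V(x)}.$$

If the kernel does not depend on $x$, then $\delta_L=0$ for every $L$.

**LEMMA A.3.** *(a) For fixed $\beta$, $\delta_L\to0$ as $L\to\infty$. (b) As $\beta\to0$, $\nabla f\to\nabla J$ and $\nabla^2f\to\nabla^2J$ uniformly on $C$.*

PROOF. (a) Take any sequences $\theta_L\in C$ and $x_L\in\mathcal X$. By (2), the ratio $|J_L(u,x_L)-J(u)|/V(x_L)$ is at most $\kappa V(x_L)^{-1/2}$. By (1), it tends to zero along indices for which $V(x_L)$ is bounded. Thus it tends to zero boundedly, for every $u$.

Write the expectation as an integral over $u=\theta_L+\beta\eta$. Since $C$ is bounded, the product of $|\psi|$ and the Gaussian density is dominated by a single integrable function of $u$. Dominated convergence gives the claim.

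(b) Write $J=J^{(1)}+J^{(2)}$, where $J^{(1)}$ is $C^2$ with compact support, and $J^{(2)}$ is bounded and vanishes within some distance $r>0$ of $C$. For $J^{(1)}$, differentiate under the expectation and use uniform continuity. The contribution of $J^{(2)}$ to $g$ on $C$ is at most $\|J^{(2)}\|_\infty E[|\psi(\eta)|\,1_{\{\|\eta\|\ge r/\beta\}}]$, which tends to zero. □

**LEMMA A.4.** *For fixed $\beta$ there are positive constants $\lambda,\Lambda,R$, independent of $L$, such that almost surely, for all large $n$,*

$$\lambda I\preceq H_n\preceq\Lambda I,\qquad\|Z_{n+1}\|\le\lambda R/2,\qquad\|\theta(n+1)-\theta(n)\|\le Ra(n). \tag{6}$$

*Moreover, each entry satisfies $\limsup|S_{n+1}-g(\theta(n))|\le\bar V\delta_L$ almost surely.*

PROOF. Condition first on $\mathcal F_n$ and $\eta(n)$, and then average over $\eta(n)$. Using (2) and $w_{n,m}\to1/L$, we get

$$|E[U_n\mid\mathcal F_n]|\le\kappa E|\psi|\,V_n,\qquad|E[U_n\mid\mathcal F_n]-g(\theta(n))|\le(\delta_L+o(1))V_n.$$

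The first bound and Lemma A.2, with $g_n=0$, give $\limsup|S_n|\le\kappa\bar VE|\psi|$. This bound is deterministic and independent of $L$. Now (6) follows from (A3) and the nonexpansiveness of $\Gamma$.

Consequently $g(\theta(n+1))-g(\theta(n))=O(a(n))=o(\gamma_n)$. Apply Lemma A.2 again, with $g_n=\pm g(\theta(n))$ and $\delta\downarrow\delta_L$. □

The remaining lemma is deterministic.

**LEMMA A.5.** *Let $f$ and $G\ge0$ be continuous on $C$, and suppose that $f(\{G=0\})$ has empty interior. Given $\epsilon,R>0$, there is $\delta>0$ with the following property. If a sequence in $C$ satisfies*

$$\|\theta(n+1)-\theta(n)\|\le Ra(n),\qquad f(\theta(n+1))\le f(\theta(n))+a(n)\big(\delta-G(\theta(n))\big) \tag{7}$$

*for all large $n$, then $G(\theta(n))\le\epsilon$ for all large $n$.*

PROOF. Choose $r>0$ so that $G$ varies by at most $\epsilon/2$ over distance $r$, and put $\Delta=\epsilon r/(4R)$. Choose a finite set $\mathcal Y$ of levels outside $f(\{G=0\})$ that meets every open subinterval of $[\min f,\max f]$ of length $\Delta$. By compactness, there are $\tau>0$ and $0<\delta\le\epsilon/4$ such that $G(\theta)\ge\delta$ whenever $f(\theta)$ is within $\tau$ of $\mathcal Y$.

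For large $n$, one step changes $f$ by at most $\tau$. Then, for $y\in\mathcal Y$, the inequality $f(\theta(n))<y$ implies $f(\theta(n+1))<y$. Indeed, either $f(\theta(n))<y-\tau$, or $G(\theta(n))\ge\delta$ and $f$ does not increase.

Suppose that $G(\theta(n))>\epsilon$ at a large $n$. Let $n'$ be the first index with $\sum_{j=n}^{n'-1}a(j)\ge r/R$. For $n\le j<n'$ we have $\|\theta(j)-\theta(n)\|\le r$, so $G(\theta(j))\ge\epsilon/2$. By (7), $f(\theta(n'))\le f(\theta(n))-\Delta$. Hence some $y\in\mathcal Y$ satisfies

$$f(\theta(n'))<y<f(\theta(n)).$$

From time $n'$ onward, $f(\theta(\cdot))$ stays below $y$. Each of the finitely many levels can therefore serve for only finitely many $n$. □

Let $\Omega_0$ be the event that $\theta(n)+a(n)d_n\in C$ for all large $n$. Say that $v$ *points strictly inward* if $v_i(\theta)>0$ whenever $\theta_i$ is at its lower bound, and $v_i(\theta)<0$ whenever $\theta_i$ is at its upper bound.

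**THEOREM A.6.** *Assume (1), (A1), (A2′), (A3) and (A4). Given $\epsilon>0$, there is $\hat\beta>0$, and for each $\beta\in(0,\hat\beta]$ there is $\hat L$, such that N-SF1 with any $L\ge\hat L$ has the following properties.*

*(i) Almost surely on $\Omega_0$, $\theta(n)\in K^\epsilon$ for all large $n$.*

*(ii) If $v$ points strictly inward, then $\Omega_0$ has probability one.*

*If the kernel does not depend on $x$, one may take $\hat L=1$.*

PROOF. (i) The zeros of $\nabla J$ in $C$ belong to $K$. By compactness, there is $\mu>0$ such that $\theta\in C$ and $\|\nabla J(\theta)\|\le2\mu$ imply $\theta\in K^\epsilon$. By Lemma A.3(b), choose $\hat\beta$ so that $\|\nabla f-\nabla J\|\le\mu$ on $C$ for $\beta\le\hat\beta$.

Fix such a $\beta$ and put $G=\|\nabla f\|^2/\Lambda$. By Sard's theorem, $f(\{G=0\})$ is a null set. Let $\delta$ be given by Lemma A.5 for the tolerance $\mu^2/\Lambda$. It does not depend on $L$.

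Write $e_n=Z_{n+1}-\nabla f(\theta(n))$. On $\Omega_0$, Taylor's formula and (6) give, for large $n$,

$$\frac{f(\theta(n+1))-f(\theta(n))}{a(n)}\le-G(\theta(n))+\frac{\max_C\|\nabla f\|}{\lambda}\,\|e_n\|+O(a(n)).$$

By Lemma A.4, $\limsup\|e_n\|\le\sqrt N\,\bar V\delta_L$. So (7) holds whenever $\delta_L$ is small enough, and by Lemma A.3(a) this covers all large $L$. Lemma A.5 gives $\|\nabla f(\theta(n))\|\le\mu$ for large $n$. Hence $\theta(n)\in K^\epsilon$.

(ii) By compactness, there is $r>0$ such that, within distance $r$ of any facet of $C$, the inward normal component of $v$ is at least $r$. Decrease $\hat\beta$ and increase $\hat L$ if necessary. Lemmas A.3 and A.4 and Assumption (A3) then give $\|d_n-v(\theta(n))\|\le r/2$ for large $n$, almost surely. Also $a(n)\|d_n\|<r$ eventually. A step then moves away from each facet within distance $r$, and it is too short to reach any other facet.

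The size of $L$ was used only to make $\delta_L$ small, which proves the last assertion. □

If $\delta_L=0$, Lemma A.5 applies with every tolerance, so $\nabla f(\theta(n))\to0$ almost surely on $\Omega_0$. If, in addition, $f$ has finitely many critical points in $C$, then $\theta(n)$ converges there to one of them, because its steps tend to zero.

### A.2 Convergence Analysis of the Jacobi and Scaled Variants

**THEOREM A.7.** *Assume (1), (A1), (A2′), (A3) and (A4), and consider the Jacobi or scaled variant of N-SF1. Given $\epsilon>0$, there is $\hat\beta>0$, and for each $\beta\in(0,\hat\beta]$ there is $\hat L$, such that for $L\ge\hat L$, almost surely $\theta(n)\in K_*^\epsilon$ for all large $n$. If the kernel does not depend on $x$, one may take $\hat L=1$.*

PROOF. By (3), the vector $\bar d_n=(\theta(n+1)-\theta(n))/a(n)$ minimizes

$$Q(d)=\langle Z_{n+1},d\rangle+\tfrac12\langle H_nd,d\rangle\quad\text{subject to }\theta(n)+a(n)d\in C.$$

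From $Q(\bar d_n)\le Q(0)=0$ we get $\|\bar d_n\|\le2\|H_n^{-1}\|\,\|Z_{n+1}\|$. So Lemma A.4 holds, with the same proof, for the entries that are updated.

Let $D$ be the diameter of $C$. We use the gap function of Frank and Wolfe [1956],

$$\Phi_f(\theta)=\max_{y\in C}\langle\nabla f(\theta),\theta-y\rangle,$$

and put $G=\Phi_f^2/(2\Lambda D^2)$. Each zero of $\Phi_f$ is a critical point of $f$ restricted to the relative interior of a face of $C$. Applying Sard's theorem on each of the finitely many faces shows that $f(\{G=0\})$ is a null set.

Let $y$ attain $\Phi_f(\theta(n))$, and let $t=\Phi_f(\theta(n))/(\Lambda D^2)$. Then $tD\le\max_C\|\nabla f\|/\Lambda$, so $t(y-\theta(n))$ is feasible for large $n$. With $e_n$ as before,

$$\begin{aligned}\langle\nabla f(\theta(n)),\bar d_n\rangle&\le Q(\bar d_n)+R\|e_n\|\\&\le Q\big(t(y-\theta(n))\big)+R\|e_n\|\\&\le-G(\theta(n))+(tD+R)\|e_n\|.\end{aligned}$$

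Taylor's formula now gives (7), for any prescribed $\delta$, once $\delta_L$ is small enough.

Finally, $\Phi_J$ is continuous and vanishes exactly on $K_*$. Choose $\mu>0$ so that $\Phi_J(\theta)\le2\mu$ implies $\theta\in K_*^\epsilon$. By Lemma A.3(b), choose $\hat\beta$ so that $|\Phi_f-\Phi_J|\le\mu$ on $C$ for $\beta\le\hat\beta$. Lemma A.5, with tolerance $\mu^2/(2\Lambda D^2)$, completes the proof. □

### A.3 Convergence Analysis of N-SF2 and the Gradient Algorithms

**THEOREM A.8.** *With the same assumptions and restrictions, Theorem A.6 holds for N-SF2. Theorem A.7 holds for the Jacobi and scaled variants of N-SF2, and for G-SF1 and G-SF2.*

PROOF. With two simulations, $U_n$ is the average of two expressions of the form (5). One uses $(\eta(n),X^1)$ and the other uses $(-\eta(n),X^2)$. Take

$$V_n=\tfrac12\big(V(X^1_{nL-1})+V(X^2_{nL-1})\big).$$

Since $\eta$ and $-\eta$ have the same law, all the moment, drift and bias bounds are unchanged. The gradient algorithms satisfy (3) with $H_n=I$. □

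### A.4 Proofs for Section 4

PROOF OF PROPOSITION 4.1. Put $u=\theta(n)+\beta\eta(n)$ and $r_m=1-(1-\frac1{4L})^{m+1}$. For $m<L$ we have $r_m\le1/4$. Let $x_2$ be the second coordinate of $X_{nL-1}$. Then

$$E[h(X_{nL+m})\mid\mathcal F_n,\eta(n)]=1+2(1-r_m)x_2-(1-2r_m)q(u).$$

The first two terms are $\mathcal F_n$-measurable, so they contribute nothing after multiplication by $\eta(n)/\beta$ and averaging. Gaussian integration by parts gives

$$E[\eta\,q(\theta+\beta\eta)]/\beta=E[q'(\theta+\beta\eta)].$$

The right side is at least some $\mu>0$ on $C$. Hence the gradient entry satisfies $E[U_n\mid\mathcal F_n]\le-\mu/2$. By symmetry, the two-sided estimate satisfies the same bound.

Lemma A.2, with $g_n=-\mu/2$ and $\delta=0$, gives $\limsup Z_n\le-\mu/2$ almost surely. By (6), eventually

$$\theta(n+1)\ge\min\{1,\ \theta(n)+a(n)\mu/(4\Lambda)\}.$$

The claim follows because $\sum a(n)=\infty$. □

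PROOF OF PROPOSITION 4.2. Let $\mathcal E$ be the event that, for some $n_1$, we have $\|\theta(n_1)\|\ge1$ and

$$\|d_n-v(\theta(n))\|\le\tfrac1{10},\qquad a(n)\|d_n\|\le\tfrac1{10}\qquad\text{for all }n\ge n_1.$$

*Step 1: on $\mathcal E$ there is a limit point outside $K^{1/4}$.* Let $n\ge n_1$ and $r=\|\theta(n)\|$. If $1/2\le r\le9/10$, the step is not projected, and (4) gives $\langle d_n,\theta(n)\rangle\ge r^4-r/10>0$. So the norm increases. If $r>9/10$, the next norm exceeds $4/5$. Thus $\|\theta(n)\|\ge1/2$ for all $n\ge n_1$.

Suppose that all limit points lie in $K^{1/4}$. The steps tend to zero, so the iterates eventually stay within $1/3$ of a single point of $K$, which cannot be $0$. By symmetry, take it to be $e_1$. In that region, (4) gives

$$v_2\ge\tfrac49\big(-\tfrac13+\tfrac{16}{27}\big)>0.11.$$

The second coordinate is not clipped there, so it increases by at least $0.01\,a(n)$ at every step. This is impossible.

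*Step 2: $\mathcal E$ has positive probability.* Take $\beta$ so small that $v_\beta=-P(\nabla^2f)^{-1}\nabla f$ is within $1/20$ of $v$ on $C$. Choose $\delta>0$ so that $\|d_n-v_\beta(\theta(n))\|\le1/20$ whenever all entries satisfy $|S_{n+1}-g(\theta(n))|\le4\delta$.

Fix a large $k$. Let $\mathcal E_1$ be the event that $\|\eta(j)\|\le\iota$ for all $j<k$, where $0<\iota\le1$. It has positive probability. On $\mathcal E_1$, for $j\le k$, the entries of $Z_j$ are bounded by $3\iota/\beta$ and those of $Y_j$ by $3/\beta^2$. We can therefore choose $\iota$ so that $\|\theta(k)-\theta(0)\|\le1/10$ on $\mathcal E_1$.

In this example $E[U_n\mid\mathcal F_n]=g(\theta(n))$, and the conditional variances are bounded by a constant. Let $\mathcal E_2$ be the event that, for every entry,

$$\sup_{l\ge k}\Big|\sum_{j=k}^l\gamma_j\big(U_j-g(\theta(j))\big)\Big|\le\delta.$$

Kolmogorov's maximal inequality for martingales shows that $\mathcal E_2$ has conditional probability at least $1/2$ given $\mathcal F_k$, for large $k$. So $\mathcal E_1\cap\mathcal E_2$ has positive probability.

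On this intersection, Lemma A.1 applied to $\pm S_n$ bounds all entries for $n\ge k$, independently of $k$. Hence $\|d_n\|\le R'$ for $n\ge k$, with $R'$ independent of $k$. Apply the lemma again to $\pm(S_n-g(\theta(n)))$. For large $k$ we have $\gamma_n\ge c(n)$ for every entry and all $n\ge k$, so

$$|S_{n+1}-g(\theta(n))|\le R''\exp\Big(-\sum_{j=k}^{n}c(j)\Big)+2\delta+o_k(1).$$

Here $R''$ is independent of $k$, and $o_k(1)\to0$ as $k\to\infty$, uniformly in $n\ge k$.

Choose $T>0$ with $R''e^{-T}\le\delta$. Let $n_1$ be the first index with $\sum_{j=k}^{n_1-1}c(j)\ge T$. For large $k$, all errors are at most $4\delta$ from time $n_1$ onward, and $a(n)R'\le1/10$ for $n\ge k$. Moreover,

$$\|\theta(n_1)-\theta(k)\|\le R'(T+1)\sup_{j\ge k}\frac{a(j)}{c(j)}\le\frac1{10}.$$

Thus $\|\theta(n_1)\|\ge\sqrt2-1/5>1$, and $\mathcal E_1\cap\mathcal E_2\subset\mathcal E$. □
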